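\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\bd}[1]{\mathit{bd}_{#1}}
\newcommand{\tv}[1]{\mathit{tv}_{#1}}
\newcommand{\lmc}{\mathcal{M}}
\newcommand{\Dom}{\mathcal{D}}
\newcommand{\Pol}{\mathrm{Pol}}
\newcommand{\val}[1]{[#1]_\alpha}
\newcommand{\Up}{\mathsf{Up}}
\newcommand{\Down}{\mathsf{Down}}
\newcommand{\Aff}{\mathsf{Aff}}
\newcommand{\Max}{\mathsf{Max}}
\newcommand{\Min}{\mathsf{Min}}
\newcommand{\cP}{\mathbf{P}}
\newcommand{\cNP}{\mathbf{NP}}
\newcommand{\bdt}{\textsc{BD-threshold}}
\newcommand{\bdb}{\textsc{BD-budget}}
\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}

\begin{document}

\title{Computing the Skewed Bisimilarity Distance in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The skewed bisimilarity distance $\bd{\alpha}$ bounds the parameter $\delta$ of $\epsilon,\delta$-differential privacy in labelled Markov chains, where $\alpha=e^\epsilon$. Chistikov, Murawski and Purser computed it with an $\cNP$ oracle and left polynomial-time computation open. We show that, for rational transition probabilities and rational $\alpha\ge1$, all in binary, the distance can be computed exactly in deterministic polynomial time. If $\epsilon$ is rational instead, we obtain the distance in polynomial time as a rational function of $e^\epsilon$, and compare it exactly with any rational threshold. Both algorithms call the polynomial-time algorithm for maximum-norm contractions from a recent preprint of OpenAI. Independently of that algorithm, we show that $\bd{\alpha}$ can grow with $\alpha$, and that for every fixed rational $\delta\in(0,1)$ it is $\cNP$-complete to decide whether some $\alpha\ge1$ makes the distance between two given states at most $\delta$.
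\end{abstract}

\section{Introduction}

Bisimilarity distances~\cite{DGJP04} measure how far two states of a probabilistic system are from behaving alike. They are defined as fixed points of a one-step comparison, and this often makes them tractable when distances between trace distributions are not.

Differential privacy~\cite{DMNS06} calls for a comparison of just this kind. Two states are $\epsilon,\delta$-differentially private if they give every observable event the same probability, up to a factor $\alpha=e^\epsilon$ and an additive error $\delta$. For labelled Markov chains (LMCs), comparing the best $\delta$ with a threshold is undecidable, even when $\epsilon=0$~\cite{Kie18}. Chistikov, Murawski and Purser~\cite{CMP18} therefore introduced an upper bound on it, the \emph{skewed bisimilarity distance} $\bd{\alpha}$. Their main theorem says that, for rational data, $\bd{\alpha}$ can be computed in polynomial time with an $\cNP$ oracle. They asked whether the problem is solvable in polynomial time or is $\mathbf{PPAD}$-hard.

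Our main result removes the oracle: given an LMC with rational probabilities and a rational $\alpha\ge1$, the distance can be computed exactly in deterministic polynomial time (Theorem~\ref{thm:main}). The threshold problem, placed in $\cNP$ by~\cite{CMP18}, is thus $\cP$-complete.

The proof uses, as a black box, a recent algorithm for fixed points of contractions in the maximum norm~\cite{OAI26}. That algorithm does not apply directly, because the operator defining $\bd{\alpha}$ can expand this norm and can have many fixed points. We show that, for $\alpha>1$, the operator is nonexpansive in the coordinates $\log(d+\alpha-1)$. An error bound derived from linear programming duality then lets us recover its \emph{least} fixed point from a discounted version.

Privacy requirements are normally stated in terms of $\epsilon$. For rational $\epsilon>0$ the number $\alpha$ is transcendental, so the methods of~\cite{CMP18}, which need rational coefficients, do not cover this case. We show that polynomial time still suffices to express the distance exactly as a rational function of $e^\epsilon$ and to compare it with a rational threshold (Theorem~\ref{thm:eps}).

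Finally, we consider the converse task of finding $\epsilon$ when $\delta$ is given. It is stated in~\cite{CMP18} that $\bd{\alpha}$ is anti-monotone in $\alpha$, which would permit binary search. We give a counterexample. Building on it, we prove that deciding whether $\bd{\alpha}(s,t)\le\delta$ for some $\alpha\ge1$ is $\cNP$-complete, for every fixed rational $\delta\in(0,1)$ (Theorem~\ref{thm:np}). This part does not use~\cite{OAI26}.

\paragraph{\bf Related Work}
For $\alpha=1$, the distance is the classical undiscounted bisimilarity pseudometric. Chen, van Breugel and Worrell~\cite{CBW12} computed it in polynomial time and proved that bisimilarity is $\cP$-hard. For $\alpha>1$, each equation contains a maximum of two linear programs, which obstructs their approach. Related systems of max-min equations are solved by policy iteration in static analysis; see~\cite{MS26}.

In a sequel to~\cite{CMP18}, Chistikov, Murawski and Purser~\cite{CMP19} defined a tighter, asymmetric distance, again computed with an $\cNP$ oracle, and an alternative bound on $\delta$ that is computable in polynomial time. These are different quantities from $\bd{\alpha}$, for which we know of no published improvement on~\cite{CMP18}.

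The contraction algorithm is due to OpenAI~\cite{OAI26}, and Fearnley~\cite{Fea26} gives an exposition. Its application closest to ours is by Suilen and P\'erez~\cite{SP26}, who solve discounted $(s,a)$-rectangular robust Markov decision processes and compute discounted bisimulation metrics. We follow them in evaluating an operator by linear programming, calling~\cite{OAI26}, and rounding by continued fractions. Their operators, unlike ours, are contractions from the outset.

Several other ideas are borrowed. Taking logarithms to make an order-preserving subhomogeneous map nonexpansive is standard in nonlinear Perron--Frobenius theory~\cite{LN12}. Discounting and then rounding is standard for stochastic games and piecewise linear fixed points~\cite{Con92,EY10}. Iterating a tent map is a familiar source of exponentially many linear pieces; see, e.g.,~\cite{Tel16}.

Sections~\ref{sec:lmc} and~\ref{sec:bd} recall the setting and the distance, and present the counterexample. Section~\ref{sec:kant} establishes the properties of the Kantorovich lifting on which the algorithms of Section~\ref{sec:comp} rest. Section~\ref{sec:choose} treats the choice of $\alpha$. Routine calculations are carried out in the appendices.

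\section{Labelled Markov Chains and Differential Privacy}\label{sec:lmc}

\begin{definition}
A \emph{labelled Markov chain} $\lmc=\langle S,\Sigma,\mu,\ell\rangle$ consists of a finite nonempty set $S$ of states, a finite alphabet $\Sigma$, a probability distribution $\mu_s$ on $S$ for each $s\in S$, and a labelling $\ell:S\to\Sigma$.
\end{definition}

Throughout, transition probabilities are rational, and every rational input is a pair of binary integers. We write $|\lmc|$ for the bit size of $\lmc$ and put $n=|S|$. Distributions are displayed as formal sums, such as $\frac14a+\frac34c$. We abbreviate $\max\{x,0\}$ to $x^+$.

Running the chain from $s$ and recording the labels gives a probability measure $\nu_s$ on $\Sigma^\omega$. For $\alpha\ge1$, the skewed distance of Barthe et al.~\cite{BKOZ12} is $\Delta_\alpha(x,y)=\max\{x-\alpha y,\,y-\alpha x,\,0\}$. Let
\[
\tv{\alpha}(s,t)=\sup_E\Delta_\alpha(\nu_s(E),\nu_t(E)),
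\]
where $E$ ranges over measurable sets. The states $s,t$ are \emph{$\epsilon,\delta$-differentially private} if $\tv{\alpha}(s,t)\le\delta$ for $\alpha=e^\epsilon$.

\section{Skewed Bisimilarity Distance}\label{sec:bd}

Let $\Dom$ be the set of symmetric functions $d:S\times S\to[0,1]$, with the pointwise order $\sqsubseteq$. We identify it with the cube $[0,1]^N$, where $N=n(n+1)/2$, and write $\|\cdot\|$ for the maximum norm. Scalar operations act on $\Dom$ pointwise.

\begin{definition}[\cite{CMP18}]
For real $\alpha\ge1$, $d\in\Dom$ and $s,t\in S$, let $L_\alpha(d)(s,t)$ be the value of the linear program
\begin{equation}\label{eq:primal}
\max_{f\in[0,1]^S}\ \sum_i\bigl(\mu_s(i)-\alpha\mu_t(i)\bigr)f_i
\quad\text{subject to}\quad \forall i,j:\ f_i-\alpha f_j\le d(i,j).
\end{equation}
Define $\Gamma_\alpha:\Dom\to\Dom$ by
\[
\Gamma_\alpha(d)(s,t)=
\begin{cases}
\max\{L_\alpha(d)(s,t),\,L_\alpha(d)(t,s)\}&\text{if }\ell(s)=\ell(t),\\
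1&\text{otherwise.}
\end{cases}
\]
The \emph{skewed bisimilarity distance} $\bd{\alpha}$ is the least fixed point of $\Gamma_\alpha$.
\end{definition}

The maximum of the two programs is the \emph{skewed Kantorovich distance} between $\mu_s$ and $\mu_t$. In~\cite{CMP18} the operator acts on $[0,1]^{S\times S}$, but it takes only symmetric values, so the fixed points are the same. Since $\Gamma_\alpha$ is monotone, the Knaster--Tarski theorem shows that $\bd{\alpha}$ exists and that
\begin{equation}\label{eq:tarski}
\Gamma_\alpha(d)\sqsubseteq d\quad\Longrightarrow\quad\bd{\alpha}\sqsubseteq d.
\end{equation}
The link with privacy is the inequality $\tv{\alpha}\sqsubseteq\bd{\alpha}$, proved in~\cite{CMP18}.

The following observation helps with concrete chains. A \emph{block} is the set of all states that have a given label.

\begin{lemma}\label{lem:blocks}
$L_\alpha(\bd{\alpha})(s,t)$ is the sum, over all blocks $A$, of the contributions
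\[
\max\Bigl\{\sum_{i\in A}\bigl(\mu_s(i)-\alpha\mu_t(i)\bigr)f_i\ \Bigm|\ f\in[0,1]^A,\ \forall i\ne j:\ f_i-\alpha f_j\le\bd{\alpha}(i,j)\Bigr\}.
\]
Every contribution is nonnegative, and it is zero if none of its coefficients is positive. A block $\{i\}$ contributes $(\mu_s(i)-\alpha\mu_t(i))^+$.
\end{lemma}
\begin{proof}
States in different blocks are at distance $1$. Their constraints in~\eqref{eq:primal}, like those with $i=j$, hold for all $f\in[0,1]^S$. So the program splits into blocks, and $f=0$ is feasible in each.\qed
\end{proof}

\subsection*{Example: A Distance That Grows with $\alpha$}

Take three absorbing states $o_1,o_2,o_3$, each forming a block by itself. Add blocks $\{a,b,c\}$ and $\{s,t\}$ with
\begin{gather*}
\mu_a=o_2,\qquad \mu_b=\tfrac1{16}(3o_1+13o_2),\qquad \mu_c=\tfrac1{16}(6o_1+9o_2+o_3),\\
\mu_s=\tfrac14a+\tfrac34c,\qquad\mu_t=c.
\end{gather*}

\begin{proposition}\label{prop:up}
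In this chain, $\bd{\alpha}(s,t)=(3+\alpha)/64$ for $2\le\alpha\le3$, and $\bd{\alpha}(s,t)>6/64$ for $\alpha>3$.
\end{proposition}
\begin{proof}
Let $\alpha\ge2$. Lemma~\ref{lem:blocks} and the fixed point equation give
\[
\bd{\alpha}(a,b)=\tfrac3{16},\qquad\bd{\alpha}(b,c)=\tfrac1{16},\qquad\bd{\alpha}(a,c)=\tfrac7{16}.
\]
The vector $\mu_t-\alpha\mu_s$ has no positive entry. Hence $\bd{\alpha}(s,t)$ is the maximum of $\frac14f_a+(\frac34-\alpha)f_c$ over the feasible $f$. The assignment $f_a=\min\{3+\alpha,7\}/16$, $f_b=1/16$, $f_c=0$ is feasible, so $\bd{\alpha}(s,t)\ge\min\{3+\alpha,7\}/64$.

Conversely, every feasible $f$ has $f_a\le\alpha f_b+\frac3{16}\le\alpha^2f_c+\frac{3+\alpha}{16}$. Its objective value is therefore at most $\frac{3+\alpha}{64}+\frac14(\alpha-1)(\alpha-3)f_c$. The second term is nonpositive for $\alpha\le3$.\qed
\end{proof}

\begin{remark}
This refutes the statement in~\cite[Section~4]{CMP18} that $\bd{\alpha}$ is anti-monotone in $\alpha$. The consequence drawn there, $\bd{\alpha}\sqsubseteq\bd{1}$, remains true. Indeed, for any coupling $\omega$ of $\mu_s$ and $\mu_t$, the objective of~\eqref{eq:primal} equals $\sum_{i,j}\omega_{ij}(f_i-\alpha f_j)$. Using optimal couplings for the pseudometric $\bd{1}$ gives $\Gamma_\alpha(\bd{1})\sqsubseteq\bd{1}$, and~\eqref{eq:tarski} applies.
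\end{remark}

\section{Skewed Kantorovich Distances}\label{sec:kant}

We need two properties of the program~\eqref{eq:primal}. Its primal form yields coordinates in which $\Gamma_\alpha$ is nonexpansive. Its dual form yields an approximate version of~\eqref{eq:tarski}.

\subsection*{Primal Form}

In the original coordinates, $\Gamma_\alpha$ may expand the maximum norm.

\begin{example}
Let $\alpha=2$, $\ell(s)=\ell(t)$, $\mu_s=a$ and $\mu_t=c$. For a further state $b$ and $0\le r\le\frac13$, put $d(a,b)=d(b,c)=r$, and let all other pairs be at distance $1$. Feasibility gives $f_a\le4f_c+3r$, whence $f_a-2f_c\le(f_a+3r)/2\le(1+3r)/2$. Equality holds at $(f_a,f_b,f_c)=(1,\frac{1-r}2,\frac{1-3r}4)$. The other direction is symmetric, so $\Gamma_2(d)(s,t)=\frac12+\frac32r$.
\end{example}

The remedy comes from shrinking a feasible $f$ towards the constant function $1$. After a shift by $\alpha-1$, this scales the constraints and the objective by the same factor. For the rest of this subsection let $\alpha>1$, and put
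\[
\gamma=\alpha-1,\qquad\kappa=\alpha/\gamma>1.
\]

\begin{lemma}\label{lem:scale}
Let $d,d'\in\Dom$ and $\lambda\ge1$. If $d+\gamma\sqsubseteq\lambda(d'+\gamma)$, then $\Gamma_\alpha(d)+\gamma\sqsubseteq\lambda(\Gamma_\alpha(d')+\gamma)$.
\end{lemma}
\begin{proof}
The claim is clear for pairs with different labels. It remains to prove it with $L_\alpha$ in place of $\Gamma_\alpha$. Let $f$ be optimal for $L_\alpha(d)(s,t)$, and set $f'=1-(1-f)/\lambda\in[0,1]^S$. For any two distributions $\nu,\nu'$ on $S$, the entries of $\nu-\alpha\nu'$ sum to $-\gamma$, so
\[
(\nu-\alpha\nu')\cdot f'+\gamma=\frac{(\nu-\alpha\nu')\cdot f+\gamma}{\lambda}.
\]
For the point masses at $i$ and $j$, this gives
\[
f'_i-\alpha f'_j+\gamma\le(d(i,j)+\gamma)/\lambda\le d'(i,j)+\gamma.
\]
Thus $f'$ is feasible for $d'$. For $\nu=\mu_s$ and $\nu'=\mu_t$, the identity now gives $L_\alpha(d')(s,t)+\gamma\ge(L_\alpha(d)(s,t)+\gamma)/\lambda$.\qed
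\end{proof}

Because $\gamma>0$, we can take logarithms even where the distance is zero. Define mutually inverse increasing bijections of $[0,1]$ by
\[
\varphi(y)=\log_\kappa(1+y/\gamma),\qquad\psi(x)=\gamma(\kappa^x-1).
\]
We have $1/\alpha=1-1/\kappa\le\ln\kappa\le\kappa-1=1/\gamma$. Therefore $\varphi'\le1/(\gamma\ln\kappa)\le\kappa$ and $\psi'\le\alpha\ln\kappa\le\kappa$, so both maps are $\kappa$-Lipschitz.

\begin{corollary}\label{cor:G}
The map $G=\varphi\circ\Gamma_\alpha\circ\psi:\Dom\to\Dom$ is monotone and satisfies $\|G(x)-G(x')\|\le\|x-x'\|$.
\end{corollary}
\begin{proof}
All three factors are monotone. Let $h=\|x-x'\|$. Since $\psi(x)+\gamma=\gamma\kappa^x$, Lemma~\ref{lem:scale} applies to $\psi(x)$ and $\psi(x')$ with $\lambda=\kappa^h$. It gives $G(x)\sqsubseteq G(x')+h$. Now exchange $x$ and $x'$.\qed
\end{proof}

\subsection*{Dual Form}

Let $\alpha\ge1$ be any real number. As in~\cite{CMP18}, we dualise~\eqref{eq:primal}, although we keep the dual in its unsimplified form. Let $\Omega_\alpha(s,t)$ be the polyhedron of all nonnegative $(\omega,\eta)\in\mathbb R^{S\times S}\times\mathbb R^S$ such that
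\begin{equation}\label{eq:dual}
\forall i:\quad\sum_j\omega_{ij}-\alpha\sum_j\omega_{ji}+\eta_i\ \ge\ \mu_s(i)-\alpha\mu_t(i).
\end{equation}
By linear programming duality,
\[
L_\alpha(d)(s,t)=\min_{(\omega,\eta)\in\Omega_\alpha(s,t)}\ \sum_{i,j}\omega_{ij}\,d(i,j)+\sum_i\eta_i.
\]
The polyhedron contains no line, so the minimum is attained at a vertex.

\begin{definition}
A \emph{policy} $\pi$ at $\alpha$ selects a point $(\omega^{st},\eta^{st})\in\Omega_\alpha(s,t)$ for each ordered pair $(s,t)$ with $\ell(s)=\ell(t)$. It is \emph{basic} if all selected points are vertices. The polytope $Q(\pi)$ consists of the $(d,r)\in\Dom\times[0,1]$ such that, for all $s,t$,
\begin{equation}\label{eq:Q}
d(s,t)+r\ \ge\
\begin{cases}
\sum_{i,j}\omega^{st}_{ij}\,d(i,j)+\sum_i\eta^{st}_i&\text{if }\ell(s)=\ell(t),\\
1&\text{otherwise.}
\end{cases}
\end{equation}
\end{definition}

\begin{lemma}\label{lem:policy}
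Let $\alpha\ge1$, $d\in\Dom$ and $r\in[0,1]$.
\begin{enumerate}
\item[(a)] If $(d,0)\in Q(\pi)$ for some policy $\pi$, then $\bd{\alpha}\sqsubseteq d$.
\item[(b)] If $\Gamma_\alpha(d)\sqsubseteq d+r$, then $(d,r)\in Q(\pi)$ for some basic policy $\pi$.
\item[(c)] $(\bd{\alpha},0)$ is a vertex of $Q(\pi)$ for some basic policy $\pi$.
\end{enumerate}
\end{lemma}
\begin{proof}
In~(a), duality gives $\Gamma_\alpha(d)\sqsubseteq d$, and we apply~\eqref{eq:tarski}. For~(b), select vertices that are optimal for $d$. For~(c), part~(b) provides a basic $\pi$ with $(\bd{\alpha},0)\in Q(\pi)$. By~(a), this point is the unique minimiser of the sum of coordinates on the face $r=0$. Hence it is a vertex.\qed
\end{proof}

We bound the size of these vertices uniformly in $\alpha$. Let $\Pol(B)$ be the set of polynomials in $\mathbb Z[X]$ of degree at most $B$ whose coefficients have absolute values summing to at most $2^B$. Two applications of Cramer's rule give the next lemma (Appendix~\ref{app:size}).

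\begin{lemma}\label{lem:size}
From $\lmc$ one can compute in polynomial time an integer $B\ge1$, polynomially bounded in $|\lmc|$, with the following property. For every real $\alpha\ge1$ and every basic policy $\pi$ at $\alpha$, each entry of $\pi$ and each coordinate of each vertex of $Q(\pi)$ has the form $p(\alpha)/q(\alpha)$, where $p,q\in\Pol(B)$ and $q(\alpha)\ne0$.
\end{lemma}

We fix this $B$ from now on. For rational $\alpha$, we recover the rationality theorem of~\cite{CMP18} and also obtain the error bound that we need.

\begin{lemma}\label{lem:error}
Let $\alpha=u/v$ with integers $u\ge v\ge1$, and let $W=(2u)^B$. All values of $\bd{\alpha}$ are rationals with denominator at most $W$. Moreover, for $d\in\Dom$ and $r\in[0,1]$,
\[
\Gamma_\alpha(d)\sqsubseteq d+r\quad\Longrightarrow\quad\bd{\alpha}\sqsubseteq d+Wr.
\]
\end{lemma}
\begin{proof}
For $p\in\Pol(B)$, the number $v^Bp(\alpha)$ is an integer of absolute value at most $W$. So, for basic $\pi$, each vertex of $Q(\pi)$ has rational coordinates with denominators at most $W$. The first claim follows from Lemma~\ref{lem:policy}(c).

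For the second, choose a basic $\pi$ with $(d,r)\in Q(\pi)$, and consider any vertex $(d',r')$ of $Q(\pi)$. If $r'=0$, then $\bd{\alpha}\sqsubseteq d'$ by Lemma~\ref{lem:policy}(a). Otherwise $Wr'\ge1$. In both cases $\bd{\alpha}\sqsubseteq d'+Wr'$. These linear inequalities hold at every vertex, and hence throughout $Q(\pi)$.\qed
\end{proof}

\section{Computing $\bd{\alpha}$}\label{sec:comp}

We use the following result of~\cite[Theorem~8]{OAI26}, in the formulation of~\cite[Theorem~10]{SP26}; see also~\cite[Theorem~4.1]{Fea26}. An \emph{evaluation oracle} for $F:[-1,1]^N\to[-1,1]^N$ receives a dyadic point $x$ and an integer $j\ge0$. It returns a point of the cube, with $j$ binary places per coordinate, within distance $2^{-j}$ of $F(x)$.

\begin{fact}\label{fact:contraction}
Let $k,k'\ge0$ be integers, and suppose that $F:[-1,1]^N\to[-1,1]^N$ satisfies $\|F(x)-F(x')\|\le(1-2^{-k})\|x-x'\|$. Given an evaluation oracle for $F$, a deterministic algorithm finds a dyadic point within $2^{-k'}$ of the fixed point of $F$. Its bit complexity, counting the bits of queries and answers but not the oracle's own work, is polynomial in $N+k+k'$.
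\end{fact}

Conjugating by $x\mapsto2x-1$ gives the same statement for $[0,1]^N$. We apply it to a slightly discounted version of $G$. Discounting towards zero keeps the fixed point below $\varphi(\bd{\alpha})$, and Lemma~\ref{lem:error} limits how far below it can be.

\begin{theorem}\label{thm:main}
Given an LMC $\lmc$ and a rational $\alpha\ge1$, the distance $\bd{\alpha}$ can be computed exactly in deterministic time polynomial in $|\lmc|$ and the bit size of~$\alpha$.
\end{theorem}
\begin{proof}
Every $\Gamma_1(d)$ is a pseudometric, so $\bd{1}$ is the classical bisimilarity pseudometric, and the case $\alpha=1$ is settled in~\cite{CBW12}. Let $\alpha>1$, and take $W$ from Lemma~\ref{lem:error}. Let $k$ be the least integer with $2^k\ge8\kappa W^3$. It is polynomially bounded in the input size. Put
\[
F=(1-2^{-k})\,G.
\]
By Corollary~\ref{cor:G}, $F$ is a monotone self-map of $[0,1]^N$ with contraction factor $1-2^{-k}$. Let $\hat x$ be its fixed point and $\hat d=\psi(\hat x)$.

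\smallskip\noindent\emph{Accuracy.}
The point $x^*=\varphi(\bd{\alpha})$ is fixed by $G$, so $F(x^*)\sqsubseteq x^*$. By monotonicity, the iterates of $F$ from $x^*$ decrease. They converge to $\hat x$, and therefore $\hat d\sqsubseteq\bd{\alpha}$.

On the other hand, $G(\hat x)-\hat x=2^{-k}G(\hat x)$ has norm at most $2^{-k}$. Since $\psi$ is $\kappa$-Lipschitz, $\Gamma_\alpha(\hat d)=\psi(G(\hat x))\sqsubseteq\hat d+\kappa2^{-k}$. As $\kappa2^{-k}\le1$, Lemma~\ref{lem:error} yields
\begin{equation}\label{eq:sandwich}
\hat d\ \sqsubseteq\ \bd{\alpha}\ \sqsubseteq\ \hat d+W\kappa2^{-k}.
\end{equation}

\smallskip\noindent\emph{The oracle.}
At a rational argument, $\varphi$ and $\psi$ can be evaluated to $j$ binary places in time polynomial in $j$ and the bit sizes of $\alpha$ and the argument. This uses the standard algorithms for $\exp$ and $\ln$, together with the bounds $1\le\kappa^x\le\kappa$ and $\ln\kappa\ge1/\alpha$.

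Given a dyadic $x$ and a tolerance $\sigma=2^{-j}$, compute a rational $d\in\Dom$ with $\|d-\psi(x)\|\le\sigma/(2\kappa)$. Compute $\Gamma_\alpha(d)$ exactly, by solving at most $n^2$ linear programs. Then
\[
\|\varphi(\Gamma_\alpha(d))-G(x)\|=\|G(\varphi(d))-G(x)\|\le\|\varphi(d)-x\|\le\sigma/2.
\]
Evaluating $(1-2^{-k})\varphi(\Gamma_\alpha(d))$ within $\sigma/2$ thus gives $F(x)$ within $\sigma$. With a constant number of extra bits of precision, followed by rounding and clipping to the cube, this is a polynomial-time evaluation oracle.

\smallskip\noindent\emph{Rounding.}
Use Fact~\ref{fact:contraction}, and clip if necessary, to obtain $x\in[0,1]^N$ with $\|x-\hat x\|\le2^{-k}$. Compute a rational $y$ with $\|y-\psi(x)\|\le2^{-k}$. By~\eqref{eq:sandwich},
\[
\|y-\bd{\alpha}\|\le(1+\kappa+W\kappa)2^{-k}\le\frac3{8W^2}.
\]
Distinct rationals with denominators at most $W$ are at least $1/W^2$ apart. So $\bd{\alpha}(s,t)$ is the only such rational at distance less than $1/(2W^2)$ from $y(s,t)$. Continued fractions find it in polynomial time~\cite{GLS88}.\qed
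\end{proof}

The problem \bdt{} of~\cite{CMP18} asks whether $\bd{\alpha}(s,t)\le\delta$, given $\lmc$, states $s,t$, and rationals $\alpha\ge1$ and $\delta$. For $\alpha=1$ and $\delta=0$, it is probabilistic bisimilarity, which is $\cP$-hard~\cite{CBW12}.

\begin{corollary}
\bdt{} is $\cP$-complete.
\end{corollary}

\subsection*{From Rational $\alpha$ to Rational $\epsilon$}

To handle $\alpha=e^\epsilon$, we show that the distance is given by a single rational function on an interval containing $e^\epsilon$, and then interpolate. For this purpose we treat policies symbolically.

\begin{definition}
A \emph{certificate} assigns a formal quotient of two polynomials from $\Pol(B)$ to each of the unknowns $\omega^{st}_{ij}$, $\eta^{st}_i$ and $d(s,t)=d(t,s)$. It is \emph{valid at} $\alpha\ge1$ if no denominator vanishes at $\alpha$, and evaluation at $\alpha$ produces a policy $\pi$ at $\alpha$ and a point $(d,0)\in Q(\pi)$. We then call $d$ its \emph{value at} $\alpha$.
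\end{definition}

Put $B'=10(n^2+n)B$. The following is a consequence of Lemmas~\ref{lem:policy} and~\ref{lem:size} (Appendix~\ref{app:size}).

\begin{lemma}\label{lem:cert}
Certificates have the following properties.
\begin{enumerate}
\item[(a)] If a certificate is valid at $\alpha$ with value $d$, then $\bd{\alpha}\sqsubseteq d$.
\item[(b)] For each real $\alpha\ge1$, some certificate is valid at $\alpha$ with value $\bd{\alpha}$.
\item[(c)] Validity of a given certificate at $\alpha\ge1$ is a conjunction, computable in polynomial time, of conditions $g(\alpha)\ne0$ and $g(\alpha)\ge0$ with $g\in\Pol(B')$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:piece}
Let $I\subseteq[1,\infty)$ be a nonempty interval containing no root of any nonzero polynomial in $\Pol(B')$, and let $s,t\in S$. There are $p,q\in\Pol(B)$ such that $q(\alpha)\ne0$ and $\bd{\alpha}(s,t)=p(\alpha)/q(\alpha)$ for all $\alpha\in I$.
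\end{lemma}
\begin{proof}
For each $\beta\in I$, take a certificate from Lemma~\ref{lem:cert}(b), and let $p_\beta/q_\beta$ be its entry for $d(s,t)$. Every polynomial in $\Pol(B')$ has constant sign on $I$. By Lemma~\ref{lem:cert}(c), each of these certificates is therefore valid throughout $I$.

Fix $\beta\in I$, and let $\alpha\in I$ be arbitrary. The function $p_\beta/q_\beta-p_\alpha/q_\alpha$ is continuous on $I$. By Lemma~\ref{lem:cert}(a), it is nonpositive at $\beta$ and nonnegative at $\alpha$, so it has a zero in $I$. Its numerator $p_\beta q_\alpha-p_\alpha q_\beta$ belongs to $\Pol(2B+1)\subseteq\Pol(B')$, and must thus be the zero polynomial. Hence $\bd{\alpha}(s,t)=p_\beta(\alpha)/q_\beta(\alpha)$.\qed
\end{proof}

It remains to keep $e^\epsilon$ away from the exceptional points. We use an estimate of Nesterenko and Waldschmidt~\cite{NW96} in the following weakened form.

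\begin{fact}\label{fact:nw}
There is an absolute constant $c_0\in\mathbb N$ with the following property. Let $C\ge2$ be an integer, and let $\epsilon\in(0,C]$ be a rational with numerator and denominator at most $2^C$. Then $|e^\epsilon-\xi|\ge2^{-C^{c_0}}$ for every root $\xi$ of a nonzero polynomial in $\Pol(C)$.
\end{fact}

Their main theorem bounds $-\ln|e^\epsilon-\xi|$ by a polynomial in $|\epsilon|$, the degree of $\xi$, and the absolute logarithmic heights of $\epsilon$ and $\xi$. Here all four quantities are at most $C$.

\begin{theorem}\label{thm:eps}
Given an LMC, states $s,t$, and rationals $\epsilon\ge0$ and $\delta$ in binary, one can in deterministic polynomial time
\begin{enumerate}
\item[(a)] compute $\tilde p,\tilde q\in\mathbb Z[X]$ with $\tilde q(e^\epsilon)\ne0$ and $\bd{e^\epsilon}(s,t)=\tilde p(e^\epsilon)/\tilde q(e^\epsilon)$;
\item[(b)] decide whether $\bd{e^\epsilon}(s,t)$ is less than, equal to, or greater than $\delta$.
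\end{enumerate}
\end{theorem}
\begin{proof}
The case $\epsilon=0$ is covered by Theorem~\ref{thm:main}, so let $\epsilon>0$. Write $\delta=\delta_1/\delta_2$ with integers $\delta_1$ and $\delta_2>0$. Choose a polynomially bounded integer $C\ge B'$ such that $2^C$ bounds the numerator and denominator of $\epsilon$, as well as $(|\delta_1|+\delta_2)2^B$. Set
\[
I=\begin{cases}
(2^C,\infty)&\text{if }\epsilon>C,\\
[e^\epsilon,\ e^\epsilon+2^{-C^{c_0}})&\text{if }\epsilon\le C.
\end{cases}
\]
Then $e^\epsilon\in I$, and $I$ contains no root of a nonzero polynomial in $\Pol(C)$. In the first case this is because such roots have absolute value at most $2^C$. In the second it is Fact~\ref{fact:nw}. Let $p,q$ be given by Lemma~\ref{lem:piece}.

In polynomial time we can list distinct rationals $\alpha_0,\dots,\alpha_{2B}\in I$. In the second case, this takes an approximation of $e^\epsilon\le e^C$ to $C^{c_0}+O(\log(2B))$ binary places. Compute $y_j=\bd{\alpha_j}(s,t)$ for all $j$ by Theorem~\ref{thm:main}.

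For~(a), solve the homogeneous linear system $\tilde p(\alpha_j)=y_j\tilde q(\alpha_j)$, $0\le j\le2B$, for integer polynomials of degree at most $B$, not both zero. A solution exists, namely $(p,q)$. The polynomial $\tilde pq-p\tilde q$ has degree at most $2B$ and has $2B+1$ roots, so it is zero. Consequently $\tilde q\ne0$, as otherwise $\tilde p=0$ too. Since $e^\epsilon$ is transcendental, $\tilde q(e^\epsilon)\ne0$, and~(a) follows.

For~(b), both $q$ and $\delta_2p-\delta_1q$ lie in $\Pol(C)$, so they have constant sign on $I$. Hence $\bd{e^\epsilon}(s,t)-\delta$ has the same sign as $y_0-\delta$.\qed
\end{proof}

\section{Choosing $\alpha$}\label{sec:choose}

Suppose now that $\delta$ is prescribed, and that we want a privacy budget $\epsilon=\ln\alpha$ for which the distance certifies $\epsilon,\delta$-differential privacy.

\begin{center}
\bdb: given an LMC, states $s,t$ and $\delta\in\mathbb Q$,\\
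is there a real $\alpha\ge1$ with $\bd{\alpha}(s,t)\le\delta$?
\end{center}

We shall encode a whole truth assignment in the single number $\alpha$, and decode it by a circuit built inside the chain. A \emph{wire} is a block of two states $w,w'$. We refer to it as $w$, and call $\val{w}=\bd{\alpha}(w,w')$ its \emph{value}. Starting from the absorbing states $o_1,o_2,o_3$, we add wires by the constructions below, which are given in Appendix~\ref{app:gates}.

\begin{lemma}\label{lem:gates}
Each of the following wires can be added to a chain. Here $u,v$ are distinct existing wires, and $p,q\ge0$ are rationals with $p+q\le1$.
\begin{enumerate}
\item[(a)] $\Up$, with value $(3+\alpha)/64$ for $\alpha\in[2,3]$, and value above $6/64$ for $\alpha>3$.
\item[(b)] $\Down$, with value $(3-\alpha)^+/4$ for $\alpha\ge1$.
\item[(c)] $\Aff_{p,q}(u)$, with value $p\val{u}+q$ for $\alpha\ge1$.
\item[(d)] $\Max(u,v)$, with value at least $\frac14\max\{\val{u},\val{v}\}$ for $\alpha\ge1$, and exactly this value for $\alpha\ge2$.
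\item[(e)] $\Min(u,v)$, with value $\frac16\min\{\val{u},\val{v}\}$ for $\alpha\ge2$.
\end{enumerate}
Each construction adds at most five states, in new blocks of size at most three, and creates no cycle. Its probabilities are constants or among $p$, $q$, $1-p-q$. The stated values are unaffected by later additions.
\end{lemma}

Since $\Aff_{1,0}$ copies a wire, the requirement that $u$ and $v$ be distinct is harmless. Call an LMC \emph{acyclic} if its only cycles are the loops at absorbing states.

\begin{theorem}\label{thm:np}
\bdb{} is $\cNP$-complete. For every fixed rational $\delta\in(0,1)$, it is $\cNP$-hard even for acyclic LMCs with at most three states per label, under the promise that $\bd{\alpha}(s,t)>\delta$ for all $\alpha\ge1$ outside $[2,3]$.
\end{theorem}
\begin{proof}
\emph{Membership.}
Guess a certificate, which has polynomial size. Accept if there is an $\alpha\ge1$ at which it is valid and its value $d$ satisfies $d(s,t)\le\delta$. This is correct by Lemma~\ref{lem:cert}(a,b). By Lemma~\ref{lem:cert}(c), the test asks whether a conjunction of sign conditions on univariate integer polynomials, of polynomial degree and bit size, has a real solution. Root isolation and sign determination decide this in polynomial time~\cite[Chapter~10]{BPR06}.

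\smallskip\noindent\emph{Encoding assignments.}
Let $\Phi$ be a CNF formula over $Y_1,\dots,Y_l$, with at least one clause and no empty clause. Define continuous functions $g_i:[2,3]\to[-1,1]$ by
\[
g_1(\alpha)=2\alpha-5,\qquad g_{i+1}=2|g_i|-1.
\]
Associate $g_i$ with the literal $Y_i$, and $-g_i$ with $\neg Y_i$. For each clause, take the minimum of the functions of its literals. Let $h$ be the maximum of these minima, plus $2^{-l}$. We claim that $\Phi$ is satisfiable if and only if $h(\alpha)\le0$ for some $\alpha\in[2,3]$.

If $h(\alpha)\le0$, every clause has a literal whose function is negative at $\alpha$. Making $Y_i$ true exactly when $g_i(\alpha)<0$ then satisfies $\Phi$.

Conversely, take a satisfying assignment. Put $z_{l+1}=0$. For $i=l,\dots,1$, put $z_i=-(1+z_{i+1})/2$ if $Y_i$ is true, and $z_i=(1+z_{i+1})/2$ otherwise. Both $|z_i|$ and $1-|z_i|$ are at least $(1-|z_{i+1}|)/2$. By induction, both are at least $2^{-(l+1-i)}\ge2^{-l}$. For $\alpha=(z_1+5)/2$ we have $g_i(\alpha)=z_i$ for all $i$. The function of every true literal is then at most $-2^{-l}$, so $h(\alpha)\le0$. This proves the claim.

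\smallskip\noindent\emph{Computing $h$ by wires.}
Say that a wire $w$ \emph{carries $g$ at level $k\ge1$} if
\[
\val{w}=\tfrac12+256^{-k}g(\alpha)\qquad\text{for all }\alpha\in[2,3].
\]
On $[2,3]$ we have $\val{\Up}=(11+g_1(\alpha))/128$ and $\val{\Down}=(1-g_1(\alpha))/8$. Thus
\[
\Aff_{1/2,\,117/256}(\Up)\quad\text{and}\quad\Aff_{1/32,\,127/256}(\Down)
\]
carry $g_1$ and $-g_1$ at level $1$. Suppose that $u$ and $v$ carry $g$ and $\bar g$ at level $k$. Then, at level $k+1$:
\begin{itemize}
\item $\Aff_{4/256,\,255/512}(\Max(u,v))$ carries $\max\{g,\bar g\}$;
\item $\Aff_{6/256,\,255/512}(\Min(u,v))$ carries $\min\{g,\bar g\}$;
\item for $\lambda\in\{1,2\}$ and rational $\tau\in[-1,1]$, the wire $\Aff_{p,q}(u)$ carries $\lambda g+\tau$, where $p=\lambda/256$ and $q=(1-p)/2+256^{-k-1}\tau$.
\end{itemize}
In every case the parameters are nonnegative and sum to at most $1$. The choice $\lambda=1$, $\tau=0$ moves a function up one level unchanged. Now
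\[
g_{i+1}=2\max\{g_i,-g_i\}-1,\qquad-g_{i+1}=2\min\{g_i,-g_i\}+1.
\]
So we can build wires for all the $\pm g_i$, then for the clauses, and finally a wire $w_h$ that carries $h$. The numbers of levels and wires are polynomial in $|\Phi|$, and hence so are the bit sizes of the probabilities.

\smallskip\noindent\emph{Excluding other values of $\alpha$.}
Let $w_-=\Aff_{1/2,\,3/8}(\Down)$ and $w_+=\Aff_{1/2,\,29/64}(\Up)$. Both have value at most $\frac12$ on $[2,3]$. The first exceeds $\frac12$ for $1\le\alpha<2$, and the second does so for $\alpha>3$. Set
\[
w=\Max\bigl(\Max(w_-,w_+),\ \Aff_{1/4,\,0}(w_h)\bigr).
\]
Then $\val{w}\ge\frac1{16}\max\{\val{w_-},\val{w_+},\val{w_h}\}$ for all $\alpha\ge1$, with equality for $\alpha\ge2$. Therefore
\[
\val{w}\le\tfrac1{32}\quad\Longleftrightarrow\quad\alpha\in[2,3]\ \text{ and }\ h(\alpha)\le0.
\]
Finally, let $s,t$ be the states of $\Aff_{p,q}(w)$, where $p=\min\{\delta,1-\delta\}>0$ and $q=\delta-p/32$. Then $\bd{\alpha}(s,t)\le\delta$ if and only if $\val{w}\le\frac1{32}$. By the claim, this holds for some $\alpha$ exactly when $\Phi$ is satisfiable.\qed
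\end{proof}

\begin{remark}
Apply the reduction to $\bigwedge_{i\le l}(Y_i\vee\neg Y_i)$, for which $h=2^{-l}-\min_{i\le l}|g_i|$. The set $\{\alpha\mid\bd{\alpha}(s,t)\le\delta\}$ realises all $2^l$ sign patterns of $(g_1,\dots,g_l)$ and contains no zero of these functions. It thus has at least $2^l$ connected components, although the chain has size polynomial in $l$.
\end{remark}

\section{Conclusion and Further Work}

With the contraction algorithm of~\cite{OAI26}, the skewed bisimilarity distance of an LMC can be computed exactly in polynomial time when either $\alpha$ or $\epsilon=\ln\alpha$ is given as a rational number. In particular, computing it for rational $\alpha$ is not $\mathbf{PPAD}$-hard unless all of $\mathbf{PPAD}$ is solvable in polynomial time. By contrast, deciding whether any $\alpha$ brings the distance down to a prescribed $\delta\in(0,1)$ is $\cNP$-complete.

Our algorithms inherit the very large exponent of the contraction algorithm, and we make no claim that they are practical. A direct algorithm exploiting Lemma~\ref{lem:scale} would be of interest. Theorem~\ref{thm:np} concerns the bound $\bd{\alpha}$ and not the true parameter $\tv{\alpha}$, which is anti-monotone in $\alpha$. It is natural to ask for a sound bound that is at least as tight as $\bd{\alpha}$, computable in polynomial time, and anti-monotone, so that $\epsilon$ could be optimised by binary search.

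\appendix

\section{Proving Lemmas~\ref{lem:size} and~\ref{lem:cert}}\label{app:size}

The sum of the absolute values of the coefficients is subadditive and submultiplicative. This gives three rules.
\begin{itemize}
\item A product of members of $\Pol(A)$ and $\Pol(A')$ lies in $\Pol(A+A')$.
\item A sum of at most $k$ members of $\Pol(A)$ lies in $\Pol(A+k)$.
\item A determinant of order at most $k$ with entries in $\Pol(A)$ lies in $\Pol(k(A+k))$, because $k!\le2^{k^2}$.
\end{itemize}
Let $m=n^2+n$, and let $D$ be the product of the denominators of the transition probabilities. Put
\[
B_0=1+\lceil\log_2D\rceil,\qquad B_1=m(B_0+m),\qquad B=m(B_1+3m).
\]

\subsection{Proof of Lemma~\ref{lem:size}}

Multiply the inequalities~\eqref{eq:dual} by $D$. All coefficients and right-hand sides in the description of $\Omega_\alpha(s,t)$ are then values at $\alpha$ of polynomials in $\Pol(B_0)$. A vertex is the unique solution of $m$ of these constraints, including the nonnegativity constraints, read as equations. By Cramer's rule, its coordinates have the form $p(\alpha)/q^{st}(\alpha)$ with $p,q^{st}\in\Pol(B_1)$. The denominator $q^{st}(\alpha)\ne0$ is common to all coordinates. This proves the claim about the entries of a basic policy $\pi$.

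A vertex of $Q(\pi)$ is the unique solution of $N+1\le m$ equations, taken from~\eqref{eq:Q} and from the bounds $0$ and $1$ on the variables. Multiply each equation of~\eqref{eq:Q} that has $\ell(s)=\ell(t)$ by $q^{st}(\alpha)$. Each coefficient is now the value at $\alpha$ of a sum of at most three members of $\Pol(B_1)$. Each right-hand side is the value of a sum of at most $n$ members. All these sums lie in $\Pol(B_1+2m)$. Cramer's rule gives numerators and denominators in $\Pol(m(B_1+3m))=\Pol(B)$, and the denominators do not vanish at $\alpha$.\qed

\subsection{Proof of Lemma~\ref{lem:cert}}

Part~(a) is Lemma~\ref{lem:policy}(a). Part~(b) follows from Lemma~\ref{lem:policy}(c) and Lemma~\ref{lem:size}.

For~(c), first require every denominator of the certificate to be nonzero at $\alpha$. The remaining requirements are~\eqref{eq:dual}, \eqref{eq:Q} with $r=0$, nonnegativity of $\omega$ and $\eta$, and $0\le d(s,t)\le1$. Each states that a sum of at most $2m$ terms is nonnegative. Each term is a quotient of members of $\Pol(2B)$ whose denominator does not vanish at $\alpha$.

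Write such a sum as $P/R$, where $R$ is the product of the denominators of its terms. Then $R\in\Pol(4mB)$ and $P\in\Pol(4mB+2m)$. The requirement is equivalent to $(PR)(\alpha)\ge0$, and $PR\in\Pol(8mB+2m)\subseteq\Pol(B')$. There are polynomially many requirements, and each $PR$ can be expanded in polynomial time.\qed

\section{Proving Lemma~\ref{lem:gates}}\label{app:gates}

Every new block receives an unused label, and the states of the new wire are called $w,w'$. Each calculation uses only the fixed point equation and Lemma~\ref{lem:blocks} for the blocks concerned. It therefore remains valid when further blocks are added.

We shall repeatedly use the following observation.
\begin{quote}
$(*)$ If the coefficients on a wire $u,u'$ are $(p,-p')$, with $p\ge0$ and $p'\ge\alpha p$, then the wire contributes $p\val{u}$. The same holds with $u,u'$ exchanged.
\end{quote}
Indeed, $pf_u-p'f_{u'}\le p(f_u-\alpha f_{u'})\le p\val{u}$, with equality at the feasible point $f_u=\val{u}$, $f_{u'}=0$.

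\paragraph{(a)} Use the five nonabsorbing states of Proposition~\ref{prop:up}, with $w=s$ and $w'=t$.

\paragraph{(b)} Let $\mu_w=\frac34o_1+\frac14o_2$ and $\mu_{w'}=\frac14o_1+\frac34o_2$. Both programs have value $(3-\alpha)^+/4+(1-3\alpha)^+/4=(3-\alpha)^+/4$.

\paragraph{(c)} Let
\[
\mu_w=pu+qo_1+(1-p-q)o_2,\qquad\mu_{w'}=pu'+qo_3+(1-p-q)o_2.
\]
In either direction, the wire $u$ contributes $p\val{u}$ by $(*)$, one of $o_1,o_3$ contributes $q$, and all other blocks contribute zero.

\paragraph{(d)} Let
\[
\mu_w=\tfrac14(u+u'+2v'),\qquad\mu_{w'}=\tfrac14(v+v'+2u').
\]
The coefficients of $\mu_w-\alpha\mu_{w'}$ on $u,u'$ are $\frac14(1,\,1-2\alpha)$. Since $2\alpha-1\ge\alpha$, this wire contributes $\val{u}/4$ by $(*)$. The coefficients on $v,v'$ are $\frac14(-\alpha,\,2-\alpha)$. Their contribution is always nonnegative, and it is zero for $\alpha\ge2$. In the opposite direction, the roles of $u$ and $v$ are exchanged. Taking the maximum of the two directions proves~(d).

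\paragraph{(e)} First add a block $\{a,b,c\}$ with
\[
\mu_a=\tfrac12(u+v),\qquad\mu_b=\tfrac12(u'+v),\qquad\mu_c=\tfrac12(u+v').
\]
When $a$ and $b$ are compared, in either direction, the wire $u$ contributes $\val{u}/2$ by $(*)$, and the wire $v$ has no positive coefficient. So $\bd{\alpha}(a,b)=\val{u}/2$, and likewise $\bd{\alpha}(a,c)=\val{v}/2$. Let $\rho$ be the smaller of these two numbers.

Now let $\mu_w=\frac13(a+b+c)$ and $\mu_{w'}=\frac12(b+c)$, and suppose that $\alpha\ge2$. The vector $\mu_{w'}-\alpha\mu_w$ has no positive entry, so that direction has value zero. In the other direction, $\frac\alpha2-\frac13\ge\frac\alpha3$ shows that every feasible $f$ satisfies
\[
\tfrac13f_a-\bigl(\tfrac\alpha2-\tfrac13\bigr)(f_b+f_c)\ \le\ \tfrac13(f_a-\alpha f_b-\alpha f_c)\ \le\ \rho/3.
\]
Equality holds at the feasible point $f_a=\rho$, $f_b=f_c=0$. Hence $\val{w}=\rho/3=\frac16\min\{\val{u},\val{v}\}$.\qed

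\end{document}
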